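# A One-Sided Spectral Threshold for the Partition Function of Max k-Cut

Claude

*Autonomous unpublished manuscript*

**Abstract**

The basic eigenvalue bound for Max k-Cut needs only the smallest eigenvalue λ₁ of the weighted adjacency matrix. We determine, up to a constant factor, when a bound on λ₁ suffices to approximate the partition function, that is, the sum of exp(weight) over all k-cuts. For fixed k and graphs on n nodes, there is a fully polynomial randomized approximation scheme if λ₁ ≥ −c/log n, however large and numerous the positive eigenvalues are. Under the condition λ₁ ≥ −63/log n, approximation is NP-hard, even for nonnegative weights. The algorithm is based on a complex Langevin diffusion. When the number of negative eigenvalues is fixed, a second scheme applies with no smallness assumption, in time that is also polynomial in the largest weight.

*Keywords:* Max k-cut, Adjacency matrix eigenvalues, Potts model, Approximate counting

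## 1. Introduction

Given an edge-weighted graph, Max k-Cut asks for a partition of the nodes into k subsets that maximizes the weight of the edges running between subsets. In statistical physics this is the ground state problem of the Potts model. Its efficiently computable eigenvalue bounds, including the truncated bounds of Anjos and Neto [4], use the lower end of the spectrum and discard the rest.

We ask how much of the problem that end of the spectrum controls. We do so for the partition function, which accounts for all k-cuts at once. When the weights are scaled up, it determines both the optimal value and the number of optimal solutions.

We prove three results, each for any fixed k ≥ 2.

- The partition function can be approximated in polynomial time if λ₁ ≥ −c/log n, where c > 0 is an absolute constant. The algorithm tolerates a perturbation of spectral width 2 − δ, for fixed δ > 0, together with a negative semidefinite perturbation of fixed rank and polynomial norm.
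- If the number of negative eigenvalues is fixed, it can be approximated for all polynomially bounded weights.
- Approximation is NP-hard under the condition λ₁ ≥ −63/log n.

So the threshold for λ₁ alone has order 1/log n, whereas the known threshold for the width of the spectrum is a constant.

Section 2 reviews earlier work. The main algorithmic theorem is stated in Section 3 and proved in Section 4. Section 5 treats matrices with few negative eigenvalues, Section 6 contains the hardness result, and Section 7 concludes.

We end this section with notation. The graph $G=(V,E)$ has node set $V=[n]$ and edge weights of either sign, with total $w[V]$ and largest absolute value $w_{\max}$. Its weighted adjacency matrix $W$ has zero diagonal, eigenvalues $\lambda_1\le\dots\le\lambda_n$ and orthonormal eigenvectors $\nu_i$. The maximum weight of a k-cut is $mc_k(G,W)$.

We write $X\bullet Y=\sum X_{ar}Y_{ar}$, without conjugation, and $\langle\cdot,\cdot\rangle$ for the Hermitian inner product. Matrices with k columns are treated as vectors, with Euclidean norm $\|\cdot\|$ and maximum norm $\|\cdot\|_\infty$. For linear maps, $\|\cdot\|$ is the operator norm. Logarithms are natural.

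An ordered partition is an $n\times k$ matrix $x$ whose row $x_a$ is the unit vector $e_r$ when node $a$ has color $r$. Its k-cut has weight $w(x)=w[V]-\frac12x\bullet Wx$. For an arbitrary $h\in\mathbb R^{n\times k}$, put
$$Z(W,h)=\sum_x e^{w(x)+h\bullet x},\qquad \mu_{W,h}(x)=\frac{e^{w(x)+h\bullet x}}{Z(W,h)} .$$
An *approximation scheme* is a randomized algorithm that estimates $Z(W,h)$ within a factor $1\pm\varepsilon$ with probability at least 3/4, and samples from $\mu_{W,h}$ within total variation distance $\varepsilon$. It runs in time polynomial in the input length and $1/\varepsilon$.

## 2. Related work

Van Dam and Sotirov [19] bounded $mc_k$ using the Laplacian. Nikiforov's bound for the adjacency matrix reads as follows in the weighted case.

**Theorem 2.1.** [17] $\;mc_k(G,W)\le\frac{k-1}{k}\left(w[V]-\frac{\lambda_1n}{2}\right)$.

Anjos and Neto [4], extending [6], sharpen it with the distances from two-valued vectors to the spans of the lowest eigenvectors. Truncating their bound after $j$ distances amounts to writing
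$$W=\lambda_{j+1}I+P-R^TR,\qquad P=\sum_{i>j}(\lambda_i-\lambda_{j+1})\nu_i\nu_i^T,\quad R\in\mathbb R^{j\times n},\tag{1}$$
and dropping $P$. What remains are convex quadratic maximization problems of fixed rank. This class is polynomially solvable, though W[1]-hard in the rank [8]. We shall evaluate the contribution of $P$ instead of dropping it.

For partition functions, the reference result involves both ends of the spectrum. In our normalization it is the following.

**Theorem 2.2.** [2, 11, 12] *Let $k=2$ and fix $\delta>0$. Instances with $\lambda_n-\lambda_1\le2-\delta$ have an approximation scheme. Instances with $\lambda_n-\lambda_1\le2+\delta$ have none unless NP = RP.*

Koehler, Lee and Risteski [16] allow a fixed number of polynomially bounded eigenvalues below such a window. Their running time is exponential in the size of the eigenvalues above it. Anari, Koehler and Vuong [3] handle the large eigenvalue of a regular expander.

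Results that place no restriction on the upper spectrum are known for the Ising model on line graphs [9] and for the hard-core model [7]. We know of none for general weights and fields. The closest analogue of our logarithmic condition is the one for sampling discrete Gaussians on lattices [13].

Several tools below are borrowed. Complex Langevin dynamics goes back to Parisi [18] and to Klauder. The interpolation in Lemma 4.4 is modeled on its formal justification in [1]. The commutation identity in Lemma 4.3 is that of Helffer and Sjöstrand [14]. The real Gaussian linearizations in Section 4.4 follow [5, 16]. The main new step is to prove that the diffusion is correct without estimating any oscillatory integral: we show that its predictions are consistent under conditioning.

## 3. A spectral condition for counting k-cuts

**Theorem 3.1.** *For every $\delta\in(0,1]$ there is $c>0$ such that the following holds for all fixed $k\ge2$ and $j\ge0$. Suppose that matrices $P,N,R$ are given, that $W$ agrees with $P-N-R^TR$ off the diagonal, and that*
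$$P\succeq0,\quad \max_aP_{aa}\le\frac{c}{\log n},\qquad 0\preceq N\preceq(2-\delta)I,\qquad R\in\mathbb R^{j\times n}.$$
*Then there is an approximation scheme, with running time also polynomial in $\|R\|$.*

The rank of $P$ is unrestricted, and its norm can be as large as $cn/\log n$. Taking $P=0$, $R=0$ and $k=2$ recovers the algorithmic half of Theorem 2.2. Before the proof, we derive a condition that involves no eigenvectors.

**Corollary 3.2.** *There is an absolute constant $c>0$ such that, for fixed $k\ge 2$ and $j\ge 0$, the instances with*
$$\max(0,-\lambda_{j+1})+\sqrt j\,w_{\max}\le\frac{c}{\log n}$$
*have an approximation scheme. In particular, this holds when $\lambda_1\ge-c/\log n$.*

*Proof.* For $j=0$ take $P=W-\lambda_1I$, as in (1). In general, put $t=\max(0,-\lambda_{j+1})$ and $M=W+tI$. Consider the matrices $X\succeq0$ with $M+X\succeq0$.

Let $D$ be a positive diagonal matrix of trace one. The minimum of $D\bullet X$ over these matrices is the absolute sum of the negative eigenvalues of $D^{1/2}MD^{1/2}$. There are at most $j$ of them, and $M\succeq W$. So this sum is at most $\sqrt j$ times the Frobenius norm of $D^{1/2}WD^{1/2}$, hence at most $\sqrt j\,w_{\max}$. By the minimax theorem, the infimum of $\max_aX_{aa}$ is at most $\sqrt j\,w_{\max}$. A nearly optimal $X$ is found by semidefinite programming.

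Diagonalize by congruence: $M+X=\sum\alpha_iy_iy_i^T$ and $X=\sum\beta_iy_iy_i^T$, with linearly independent $y_i$ and $\alpha_i,\beta_i\ge0$. By Sylvester's law of inertia, $\alpha_i<\beta_i$ for at most $j$ indices. Separating the signs of $\alpha_i-\beta_i$ gives $M=P-R^TR$, where $0\preceq P\preceq M+X$ and $R^TR\preceq X$ has rank at most $j$. Theorem 3.1 applies with $N=0$. Numerical errors are harmless, since changing each weight by $\varepsilon/n^2$ changes each $w(x)$ by at most $\varepsilon$. □

For example, Latin square graphs have smallest eigenvalue −3 and about $3\sqrt n$ eigenvalues of order $\sqrt n$. With uniform weight $\beta>0$, Theorem 2.2 requires $\beta=O(n^{-1/2})$. Corollary 3.2 allows $\beta$ of order $1/\log n$.

## 4. On the efficient computation of marginals

Until Section 4.4 we take $N=0$ and $R=0$. Write $P=U^TU$, where the columns of $U\in\mathbb R^{n\times n}$ have squared norm at most $\tau=c/\log n$. The distribution is
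$$\mu(x)\propto\exp\left(h\bullet x-\tfrac12\|Ux\|^2\right),$$
and its mean is denoted by $\hat x(h)$. Its normalizing constant is proportional to the integral over real $g$ of
$$e^{-g\bullet g/2}\prod_a\sum_re^{z_{ar}},\qquad z=z(g)=h+iU^Tg .$$
We study the Langevin diffusion of this complex function.

### 4.1. The diffusion

Fix $0<\theta\le1/20$ and put $\kappa=2\cos^2(2\theta)\cos(8\theta)$, so that $1<\kappa<2$. For $z\in\mathbb C^k$ let $p_r(z)=e^{z_r}/\sum_se^{z_s}$. If $\zeta$ is real and $\|z-\zeta\|_\infty\le\theta$, then
$$|p_r(z)/p_r(\zeta)-1|\le1/2.\tag{2}$$

**Lemma 4.1.** *There is a smooth map $\psi:\mathbb C^k\to\mathbb C^k$ that commutes with conjugation, equals $p$ where $\|\mathrm{Im}\,z\|_\infty\le\theta$, has bounded derivatives of each positive order, and satisfies*
$$\mathrm{Re}\langle z-z',\psi(z)-\psi(z')\rangle\ge\kappa\|\psi(z)-\psi(z')\|^2.\tag{3}$$

*Proof.* The Jacobian of $p$ is $J=\sum_{r<s}p_rp_s\,d_{rs}d_{rs}^T$, with $d_{rs}=e_r-e_s$. On the strip $\|\mathrm{Im}\,z\|_\infty\le2\theta$ we have $|\arg(p_rp_s)|\le8\theta$ and $|p_r(z)|\le p_r(\mathrm{Re}\,z)/\cos2\theta$.

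At real points $\|J\|\le1/2$, by Gershgorin's theorem. Hence $J_0=\sum|p_rp_s|d_{rs}d_{rs}^T$ has norm at most $1/(2\cos^22\theta)$. Moreover,
$$\mathrm{Re}\langle y,Jy\rangle\ge\cos(8\theta)\langle y,J_0y\rangle,\qquad\|Jy\|^2\le\|J_0\|\langle y,J_0y\rangle .$$
It follows that $\|I-2\kappa J\|\le1$, so $T(z)=z-2\kappa p(z)$ is 1-Lipschitz on the strip.

Extend $T$ to a 1-Lipschitz map of $\mathbb C^k$ by Kirszbraun's theorem. Average it with $\overline{T(\bar z)}$, and convolve with a smooth radial probability density supported in the ball of radius $\theta$. By the mean value property, the values for $\|\mathrm{Im}\,z\|_\infty\le\theta$ do not change. Put $\psi(z)=(z-T(z))/(2\kappa)$. Inequality (3) restates that $T$ is 1-Lipschitz. □

In particular, $\psi$ is 1-Lipschitz and $\|\psi(z)\|\le1+\|\mathrm{Im}\,z\|$.

A *pinning* $\omega$ assigns colors to some nodes and leaves the others free. Let row $a$ of $\Psi(z)$ be $\psi(z_a)$ if $a$ is free, and $e_r$ if $a$ is pinned to $r$. On $\mathbb C^{n\times k}$ consider
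$$dg_t=-b(g_t)\,dt+\sqrt2\,dB_t,\qquad b(g)=g-iU\Psi(z(g)),\tag{4}$$
where $B$ is a *real* standard Brownian motion. Writing $\Delta$ for differences, (3) gives
$$\mathrm{Re}\langle\Delta g,\Delta b\rangle=\|\Delta g\|^2+\mathrm{Re}\langle\Delta z,\Delta\Psi\rangle\ge\|\Delta g\|^2.\tag{5}$$
Two solutions with the same noise therefore approach each other at rate $e^{-t}$. So there is a unique stationary law $\rho=\rho_\omega$.

On the open set $\Omega=\{g:\|\mathrm{Im}\,z\|_\infty<\theta\}$, the drift is holomorphic and has a symmetric Jacobian. The map $g\mapsto-\bar g$ preserves the law of the dynamics and conjugates $z$. Hence the mean $\zeta=\zeta_\omega=\rho(z)$ is real, and
$$\mathcal G=\mathcal G_\omega=\{g:\|z-\zeta\|_\infty<\theta/2\}\subset\Omega .$$

Put $A=\theta^2/(256c)$. Below, $n$ is large and $C$ denotes absolute constants. Implied constants may depend on $k,\theta,c$, but not on $h,U,\omega$. A quantity is *polynomial* if it is $O(n^C)$ and *negligible* if it is $O(n^{C-A/2})$. An event is *rare* if its probability is $O(n^{C-A})$. By decreasing $c$ we can make $A$ as large as we wish.

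**Lemma 4.2.** *Let $\omega'$ extend $\omega$ by one node, and mark the corresponding objects with primes.*

1. *For fixed noise, the derivatives of $g_t$ with respect to $g_0$ of orders one to four are $O(n^Ce^{-t})$.*
2. *The moment $\rho(\|b\|^4)$ is polynomial. For a stationary trajectory, it is rare that $\|z(g_t)-\zeta\|_\infty>\theta/4$ for some $t\le n$.*
3. *The laws $\rho$ and $\rho'$ have a coupling with mean distance $O(\sqrt\tau)$, so $\|\zeta-\zeta'\|_\infty=O(\tau)$. For an $\omega'$-trajectory started from $\rho$, it is rare to leave $\mathcal G$ by time $n$.*

*Proof.* (1) The first derivative has norm at most $e^{-t}$ by (5). Each higher derivative solves the same linear equation with a source term. The source is a sum of products of a derivative of $b$, which is polynomial, with at least two lower derivatives of $g_t$. Variation of constants and induction give the claim.

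(2) By (5), $g_t$ is a 1-Lipschitz function of the noise in the Cameron–Martin norm, because $2\int_0^\infty e^{-2s}ds=1$. Gaussian concentration therefore gives
$$\rho(|f-\rho(f)|>s)\le2e^{-s^2/2}$$
for real 1-Lipschitz $f$. Stationarity gives $\rho(b)=0$, and $b$ is $(1+n)$-Lipschitz. This proves the moment bound.

Each entry of $z$ is $\sqrt\tau$-Lipschitz in $g$, so $\rho(|z_{ar}-\zeta_{ar}|>\theta/8)\le4n^{-A}$. Apply this at the times in $[0,n]$ that are multiples of $n^{-4}$. Outside an exponentially unlikely event, $\|b\|\le n^3$ at all these times, and $B$ moves by at most 1/4 between consecutive ones. By Gronwall's inequality, $g_t$ then moves by at most 1 in each interval. So each entry of $z$ moves by at most $\sqrt\tau\le\theta/8$.

(3) Let $a$ be the newly pinned node. Start both diffusions at the same point, drawn from $\rho$, with the same noise. By (5) for $b'$,
$$\tfrac{d}{dt}\|g_t-g_t'\|\le-\|g_t-g_t'\|+\sqrt\tau\,\bigl(2+\|\mathrm{Im}\,z_a(g_t)\|\bigr).$$
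Taking expectations and letting $t\to\infty$ gives the coupling. Outside the rare event of (2), the same inequality gives $\|z(g_t)-z(g'_t)\|_\infty=O(\tau)$ for all $t\le n$. □

### 4.2. Approximate integration by parts

Index the $nk$ coordinates of $g$ by $l$. Let $\nabla_l=\partial_l+\bar\partial_l$ be the derivative with respect to $\mathrm{Re}\,g_l$. Put $\mathcal D_l=\nabla_l-b_l$, and $\mathcal DX=\sum_l\mathcal D_lX_l$ for a vector field $X$. The generator of (4) is
$$\mathcal L=\mathcal L_0+\mathcal R,\qquad\mathcal L_0=\sum_l\mathcal D_l\nabla_l,\qquad\mathcal R=\sum_l(b_l-\bar b_l)\bar\partial_l .$$

**Lemma 4.3.** *Let $X$ be a smooth complex vector field whose derivatives of orders zero to three are polynomially bounded. If $X$ is holomorphic on an open set $\mathcal O$, then*
$$|\rho(\mathcal DX)|=O(n^C)\bigl(n^{-A}+\rho(\mathcal O^c)\bigr)^{1/2}.$$

*Proof.* Let $H=\partial b$ be the complex-linear part of the Jacobian of $b$. Averaging the infinitesimal form of (5) over the directions $y$ and $iy$ gives $\mathrm{Re}\langle y,Hy\rangle\ge\|y\|^2$. Define
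$$\dot M_t=-M_tH(g_t),\quad M_0=I,\qquad X_t(g)=\mathbb E[M_tX(g_t)\mid g_0=g].$$
Then $\|M_t\|\le e^{-t}$. As in Lemma 4.2(1), the derivatives of $X_t$ of orders zero to three are $O(n^Ce^{-t})$. The Feynman–Kac formula gives $\partial_tX_t=\mathcal LX_t-HX_t$, and stationarity gives $\rho(\mathcal L\mathcal DX_t)=0$. Thus
$$\tfrac d{dt}\rho(\mathcal DX_t)=\rho\bigl(\mathcal D(\mathcal LX_t-HX_t)-\mathcal L\mathcal DX_t\bigr).\tag{6}$$

On $\Omega$ the matrix $H$ is symmetric, the operators $\mathcal D_l$ commute, and $\nabla_l\mathcal D_m=\mathcal D_m\nabla_l-H_{lm}$. Therefore
$$\mathcal L_0\mathcal DX_t=\mathcal D(\mathcal L_0X_t-HX_t)\quad\text{on }\Omega .$$
There the integrand of (6) reduces to $\mathcal D\mathcal RX_t-\mathcal R\mathcal DX_t$. Since $\bar\partial b=0$ on $\Omega$, each of its terms contains $\bar\partial X_t$ or a first derivative of $\bar\partial X_t$.

Let $q_t(g)$ be the probability that the trajectory from $g$ is outside $\Omega$ at some time in $[0,t]$, or is outside $\mathcal O$ at time $t$. For any other noise path, $M_tX(g_t)$ is holomorphic in the initial point near $g$. Hence $\bar\partial X_t$ and its first derivatives are $O(n^C)q_t(g)$.

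Off $\Omega$ we have $q_t=1$. So the integrand of (6) is everywhere $O(n^C)(1+\|b\|^2)q_t$. For $t\le n$, Lemma 4.2(2) and stationarity give $\rho(q_t)\le O(n^{C-A})+\rho(\mathcal O^c)$. Apply the Cauchy–Schwarz inequality and integrate (6) over $[0,n]$. The endpoint term $\rho(\mathcal DX_n)$ is $O(n^Ce^{-n})$. □

### 4.3. Conditioning on a node

For a free node $a$, define the predicted marginal
$$m_{ar}(\omega)=\int_{\mathcal G_\omega}p_r(z_a)\,d\rho_\omega .$$
It is real by symmetry. By (2), it lies between $\frac13p_r(\zeta_a)$ and $\frac32p_r(\zeta_a)$.

**Lemma 4.4.** *Let $\omega'$ extend $\omega$ by pinning $a$ to $r$. Let $F$ be a function of a single row $z_{a'}$, holomorphic and bounded by 1 on $\|z_{a'}-\zeta_{a'}\|_\infty<\theta$. Then the following difference is negligible:*
$$\frac1{m_{ar}(\omega)}\int_{\mathcal G}p_r(z_a)F\,d\rho-\int_{\mathcal G'}F\,d\rho'.$$

*Proof.* Let $\chi$ be a fixed smooth cutoff on $\mathbb C^k$ that equals 1 on the polydisc of radius $\theta/2$ and vanishes outside radius $3\theta/4$. Put
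$$\varphi=\chi(z_a-\zeta_a)\frac{p_r(z_a)}{p_r(\zeta_a)},\qquad\tilde F=\chi(z_{a'}-\zeta_{a'})F,\qquad F_t(g)=\mathbb E[\tilde F(g'_t)\mid g_0'=g].$$
The derivatives of $\varphi$ and $\tilde F$ are bounded by Cauchy's estimates.

On $\mathcal G$, direct differentiation gives $\nabla\varphi=(b-b')\varphi$. Hence $\varphi\,\mathcal D'X=\mathcal D(\varphi X)$ on $\mathcal G$, for every field $X$. Since $\mathcal G^c$ is rare, we have, up to a negligible error,
$$\tfrac d{dt}\rho(\varphi F_t)=\rho\bigl(\mathcal D(\varphi\nabla F_t)\bigr)+\rho(\varphi\,\mathcal R'F_t).\tag{7}$$

Fix the noise driving $g'$. Let $\mathcal O$ be the open set of initial points whose $\omega'$-trajectory stays in $\mathcal G$ throughout $[0,n]$. For $t\le n$, both $\tilde F(g'_t)$ and $\varphi\nabla[\tilde F(g_t')]$ are holomorphic on $\mathcal O$. By Lemma 4.2(3), the average of $\rho(\mathcal O^c)$ over the noise is $O(n^{C-A})$.

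The second term of (7) is therefore negligible, by the Cauchy–Schwarz inequality. So is the first: apply Lemma 4.3 for each noise path, and average using Jensen's inequality.

Now integrate (7) over $[0,n]$. By contraction, $\rho(|F_n-\rho'(\tilde F)|)=O(n^Ce^{-n})$. Thus $\rho(\varphi\tilde F)-\rho(\varphi)\rho'(\tilde F)$ is negligible. By Lemma 4.2, the complement of $\mathcal G\cap\mathcal G'$ is rare under both laws,so the cutoffs can be replaced by the stated domains of integration. Finally, divide by $m_{ar}(\omega)/p_r(\zeta_a)\ge1/3$. □

**Proposition 4.5.** *For the empty pinning, $\|\rho(\Psi)-\hat x(h)\|$ is negligible, uniformly in $h$.*

*Proof.* Write $\alpha\approx\beta$ when $\alpha/\beta-1$ is negligible. We use Lemma 4.4 twice.

First let $a\ne a'$ be free, and take $F=p_{r'}(z_{a'})/(2p_{r'}(\zeta_{a'}))$. By (2), its integral over $\mathcal G'$ is bounded away from zero. Hence
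$$m_{ar}(\omega)\,m_{a'r'}(\omega,a\mapsto r)\approx\int_{\mathcal G}p_r(z_a)p_{r'}(z_{a'})\,d\rho .$$
The right side is symmetric in the two nodes, so
$$m_{ar}(\omega)\,m_{a'r'}(\omega,a\mapsto r)\approx m_{a'r'}(\omega)\,m_{ar}(\omega,a'\mapsto r').\tag{8}$$

Next let $a$ be the only free node. Let $x$ and $x'$ be the partitions obtained by coloring it $r$ and $r'\ne r$. Take $F$ to be $e^{z_{ar'}-z_{ar}}$ divided by twice its value at $\zeta$.

For the complete pinning $x$, the stationary law is that of $iUx+\gamma$, with $\gamma$ real standard Gaussian. Thus $z=h-Px+iU^T\gamma$, and
$$\rho_x(e^{z_{ar'}-z_{ar}})=e^{(h-Px)_{ar'}-(h-Px)_{ar}-P_{aa}}=\mu(x')/\mu(x).$$
Under this law $|F|$ is constant, and it lies in $[1/4,1]$ by Lemma 4.2(3). Since $p_re^{z_{ar'}-z_{ar}}=p_{r'}$, Lemma 4.4 gives
$$m_{ar'}(\omega)/m_{ar}(\omega)\approx\mu(x')/\mu(x).\tag{9}$$

Let $\tilde\mu(x)$ be the product of the predicted marginals met when the nodes are pinned to their colors in $x$, in the order $1,\dots,n$. By (8), any node can be moved to the last position at a negligible relative cost. Then (9) gives
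$$\tilde\mu(x')/\tilde\mu(x)\approx\mu(x')/\mu(x)$$
whenever $x$ and $x'$ differ at one node. Any two partitions are joined by at most $n$ such changes, so the same holds for all pairs.

All predicted marginals are positive, and $\sum_rm_{ar}(\omega)=\rho_\omega(\mathcal G_\omega)\approx1$. Hence $\sum_x\tilde\mu(x)\approx1$, and so $\tilde\mu(x)\approx\mu(x)$ for every $x$. Summing over the colors of nodes $2,\dots,n$ gives $m_{1r}(\emptyset)\approx\hat x(h)_{1r}$. The order of the nodes was arbitrary. Finally, the contribution of $\mathcal G^c$ to $\rho(\Psi)$ is negligible. □

**Proposition 4.6.** *If $c$ is small enough in terms of $\theta$, the covariance matrix of $\mu$ has norm at most $1/\kappa+o(1)$, uniformly in $h$.*

*Proof.* Run (4) without pinning for two fields, from the same point and with the same noise. Now $\Delta z=\Delta h+iU^T\Delta g$, so (3) gives
$$\tfrac12\tfrac d{dt}\|\Delta g\|^2\le-\kappa\|\Delta\Psi\|^2+\mathrm{Re}\langle\Delta h,\Delta\Psi\rangle .$$
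Average over the noise and over $[0,T]$, apply Jensen's inequality, and let $T\to\infty$. This shows that $h\mapsto\rho(\Psi)$ is $(1/\kappa)$-Lipschitz.

Let $y$ be a unit vector. The derivative at zero of $s\mapsto y\bullet\hat x(h+sy)$ is $\mathrm{Var}_\mu(y\bullet x)$. The second derivative is a third central moment, of absolute value at most $8n^{3/2}$. Taking $s=n^{-2}$ and using Proposition 4.5 gives the claim. □

### 4.4. Proof of Theorem 3.1

Bounded $n$ is handled by enumeration. Choose $\theta$ so that $1/\kappa<1/2+\delta/8$.

We use the following estimate for Euler's method. Suppose a drift $b$ is $L$-Lipschitz and $\sigma$-strongly monotone, and that $L$, $1/\sigma$ and $\|b(0)\|$ are polynomial. For $\eta\le\sigma/L^2$, the map $g\mapsto g-\eta b(g)$ contracts by a factor $1-\eta\sigma/2$.

If the drift is evaluated with error at most $\epsilon_0$, one Euler step has $L^2$ error $O(n^C\eta^{3/2})+\eta\epsilon_0$. The error at any time is therefore $O(n^C)(\sqrt\eta+\epsilon_0)$. So stationary means of Lipschitz functions can be estimated to inverse polynomial accuracy in polynomial time, starting from zero. Failure probabilities are reduced by taking medians.

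*Step 1: the mean for $P$.* Apply Euler's method to (4) without pinning. The iterates have the symmetry $g\mapsto-\bar g$ and are 2-Lipschitz functions of the standard Gaussian increments. Hence $\mathrm{Im}\,z$ has mean zero, and each iterate lies outside $\Omega$ with probability $O(n^{1-A})$.

A run that leaves $\Omega$ is stopped and returns zero. The algorithm thus evaluates only the explicit function $p$. By Proposition 4.5, for any prescribed exponent $C_1$ and small enough $c$, it estimates $\hat x(h)$ within $n^{-C_1}$ in polynomial time.

*Step 2: the mean for $P-N$.* We have $e^{x\bullet Nx/2}=\mathbb E\,e^{\gamma\bullet N^{1/2}x}$ for a real standard Gaussian $\gamma$. The desired mean is therefore the average of $\hat x(h+N^{1/2}\gamma)$ under a density whose potential has gradient
$$\gamma-N^{1/2}\hat x(h+N^{1/2}\gamma).$$
By Proposition 4.6, the Hessian lies between $(\delta/4)I$ and $I$. Apply Euler's method to this real diffusion, evaluating its drift by Step 1. For a sufficiently large absolute $C_1$, we obtain all marginals within $n^{-3}$. This fixes $c$.

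*Step 3: from marginals to counting.* Fixing a color gives an instance of the same form: the node's interactions are absorbed into $h$, and its rows and columns in $P$ and $N$ are set to zero. Successively fix the color with the largest estimated marginal, which is at least $1/(2k)$. Telescoping gives the partition function of any such instance within a factor $1+O(n^{-2})$.

As in [15], these estimates let us draw the colors one at a time, each with a known probability that is within a factor $1+O(n^{-2})$ of the correct one. The resulting distribution is within a constant factor of the target at every point. Importance sampling and rejection sampling then reach any accuracy $\varepsilon$.

*Step 4: the matrix $R$.* We use
$$e^{\|Rx\|^2/2}=(2\pi)^{-jk/2}\int_{\mathbb R^{j\times k}}e^{-\|y\|^2/2+(R^Ty)\bullet x}\,dy.$$
The integrand is a Gaussian centered at $Rx$, and $\|Rx\|\le\sqrt n\,\|R\|$. A single Riemann sum with $(n(1+\|R\|)/\varepsilon)^{O(jk)}$ points thus has relative error at most $\varepsilon$ for every $x$. It expresses $Z(W,h)$, up to this error, as a positive combination of partition functions covered by Step 3. To sample, choose a term in proportion to its estimate and sample from it. □

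## 5. On the case when W has few negative eigenvalues

If $\lambda_{j+1}\ge0$, the smallness assumption in Corollary 3.2 can be removed. The proof uses a grid in the negative eigenspace, as in Vavasis's method for indefinite quadratic programming [20]. Related approximations by product measures, for matrices of low rank, appear in [10].

**Theorem 5.1.** *Suppose $W$ has at most $j$ negative eigenvalues. For every $h$ there are at most $K=(2\sqrt{n|\lambda_1|}+2)^{jk}$ product distributions $\pi_y$ such that*
$$\mu_{W,h}(x)\le e^{jk/8}\sum_y\pi_y(x)\qquad\text{for all }x.$$
*For fixed $j$ and $k$ there is an approximation scheme, with running time also polynomial in $w_{\max}$.*

*Proof.* Let $-R^TR$ be the negative part of $W$, with $R\in\mathbb R^{j\times n}$. Extend $f(x)=w(x)+h\bullet x$ by the same formula to matrices $m$ whose rows are probability vectors. Let $\mathrm{Ent}(m)$ be the entropy of the corresponding product distribution. Since $W$ has zero diagonal, $f(m)$ is the mean of $f$ under that distribution. Jensen's inequality gives
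$$f(m)+\mathrm{Ent}(m)\le\log Z(W,h).$$

For $y\in\mathbb Z^{j\times k}$, the function $f_y(m)=f(m)-\frac12\|Rm-y\|^2$ is concave. Let $m$ maximize $f_y+\mathrm{Ent}$, and let $\pi_y$ be its product distribution. The optimality conditions say that $\log m_{ar}-\nabla f_y(m)_{ar}$ does not depend on $r$. Therefore
$$f_y(x)\le f_y(m)+\nabla f_y(m)\bullet(x-m)=f_y(m)+\mathrm{Ent}(m)+\log\pi_y(x)\le\log Z(W,h)+\log\pi_y(x).$$
Given $x$, choose $y$ by rounding $Rx$. There are at most $K$ possible choices, and $f(x)-f_y(x)\le jk/8$. This proves the first claim.

Each concave program can be solved to inverse polynomial accuracy in $m$. Recomputing the probabilities from $\nabla f_y$ gives $\pi_y$ within a factor 2 at every point. If $\pi$ is the uniform mixture of the computed distributions, then $\mu_{W,h}\le2e^{jk/8}K\pi$. Importance sampling and rejection sampling complete the proof. □

**Corollary 5.2.** *Fix $j$ and $k$. If the weights are integers and $W$ has at most $j$ negative eigenvalues, the optimal ordered partitions can be approximately counted and almost uniformly sampled in randomized time polynomial in $n$, $w_{\max}$ and $1/\varepsilon$.*

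*Proof.* Take $\beta=4n\log k+\log(1/\varepsilon)$, and let $Z^*$ be the number of optimal partitions. Then $1\le Z^*\le k^n$ and
$$Z^*\le e^{-\beta\,mc_k(G,W)}Z(\beta W,0)\le Z^*+\varepsilon .$$
An estimate of $Z(\beta W,0)$ thus determines $mc_k(G,W)$ and estimates $Z^*$. Also, $\mu_{\beta W,0}$ is within distance $\varepsilon$ of the uniform distribution on optimal partitions. □

## 6. On the necessity of the logarithm

On complete graphs, the bound of [4, Section 5.1] improves on Theorem 2.1 through the residue of the number of nodes modulo k. For a clique with edge weight $\tau$, this residue leaves a trace of size $e^{-O(1/\tau)}$ in the partition function. When $\tau$ has order $1/\log n$, polynomially many cliques can amplify it.

**Theorem 6.1.** *For every fixed $k\ge2$, it is NP-hard to approximate $Z(W,0)$ within a factor $\exp(n^{1/63})$ on instances with nonnegative rational weights and $\lambda_1\ge-63/\log n$.*

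*Proof.* We reduce from unweighted Max k-Cut on a graph $G_0=([m],E_0)$, with $m$ large. Implied constants may depend on $k$.

*A lattice problem.* Work in the hyperplane of vectors in $\mathbb R^k$ with coordinate sum zero, and let $\Lambda$ be its lattice of integer points. Put $\xi_r=e_r-\frac1k\vec1$ and $\Gamma=\xi_1+\Lambda$. The shortest vectors of $\Gamma$ are the $\xi_r$, and all others have squared norm larger by at least 2. Define
$$Q(s_1,\dots,s_m)=\sum_{uv\in E_0}\|s_u+s_v\|^2+m^2\sum_v\|s_v\|^2.$$
On shortest vectors the first sum is less than $2m^2$. So the minimum of $Q$ over $\Gamma^m$ is attained there, and it equals
$$Q^*=(1-\tfrac1k)(m^3+4|E_0|)-2\,mc_k(G_0)\le2m^3.$$
The function $\sqrt Q$ is $\sqrt2m$-Lipschitz. If $s$ is at distance $d$ from $\Gamma^m$, it follows that
$$Q(s)\ge Q^*-4m^{5/2}d.\tag{10}$$

*The instance.* Put $\tau=1/\lceil\log m\rceil$, $D=m^{30}$, $q=km^{16}$ and $\ell=km^{31}-1$. For each $v\in[m]$ create one block of $q^2$ nodes and $D$ groups of $\ell$ nodes.

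Given a coloring, attach to each node $a$ the vector $\xi(a)=\xi_r$ of its color $r$. Let $s_v$ be $1/q$ times the sum of these vectors over block $v$. Let $Y_{vi}$ be their sum over the $i$th group of $v$. Define
$$\mathcal E=m^2Q(s)+\frac\tau2\sum_{v,i}\|s_v+Y_{vi}\|^2=\frac12\sum_{a,a'}P_{aa'}\langle\xi(a),\xi(a')\rangle .$$
The matrix $P$ is positive semidefinite and entrywise nonnegative. Its diagonal entries are $\tau$ on the groups, and at most $(\tau D+4m^4)/q^2\le\tau$ on the blocks.

Let $W$ be its off-diagonal part. Since $n=O(m^{62})$, we have $\lambda_1\ge-\tau\ge-63/\log n$. The quantity $\mathcal E+w(x)$ is an explicit constant. So $Z(W,0)$ is an explicit multiple of $\mathbb E\,e^{-\mathcal E}$, the mean over a uniformly random coloring.

*One group.* A group sum $Y$ takes values in $-\Gamma$, because $\ell\equiv-1\pmod k$. Let $p^*$ be its largest point probability, and put
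$$\Phi(t)=\mathbb E\,e^{-\tau\|t+Y\|^2/2},\qquad\Theta(t)=\sum_{y\in\Gamma}e^{-\tau\|t-y\|^2/2}.$$
Let $\Phi^*$ and $\Theta^*$ be their common values at the vectors $\xi_r$. Poisson summation gives
$$\Theta(t)/\Theta^*=\sum_{u\in\Lambda^*}\alpha_u\cos\bigl(2\pi\langle u,t-\xi_1\rangle\bigr),$$
where $\alpha_u\propto e^{-2\pi^2\|u\|^2/\tau}$ is a probability distribution on the dual lattice $\Lambda^*$.

That lattice contains the $\xi_r$, and each has weight at least a constant times $m^{-2\pi^2}$. For $t'$ in the hyperplane, $\sum_r(1-\cos2\pi t'_r)$ is at least a constant times $\mathrm{dist}(t',\Lambda)^2$. Indeed, this periodic function vanishes only on $\Lambda$, and has a positive definite Hessian there. As $2\pi^2<20$, we obtain for large $m$
$$\Phi(t)\le p^*\Theta(t)\le p^*\Theta^*\exp\bigl(-m^{-20}\,\mathrm{dist}(t,\Gamma)^2\bigr).\tag{11}$$

In the other direction, comparing adjacent multinomial coefficients gives
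$$\Pr(Y=-y)\ge p^*\bigl(1-O((1+\|y\|^2)/\ell)\bigr)\qquad(y\in\Gamma).$$
Summing against the Gaussian weights yields
$$\Phi^*\ge p^*\Theta^*\bigl(1-O(1/(\tau\ell))\bigr).\tag{12}$$

*The estimate.* Averaging over the groups gives
$$\mathbb E\,e^{-\mathcal E}=\mathbb E\Bigl[e^{-m^2Q(s)}\prod_v\Phi(s_v)^D\Bigr].$$
By (10)–(12), the logarithm of the integrand is at most
$$mD\log\Phi^*-m^2Q^*+4m^{9/2}d-m^{10}d^2+O(\log m).$$
The two terms involving $d$ sum to at most $4/m$.

For a lower bound, $s_v=\xi_r$ holds exactly when the color counts in block $v$ are $(q^2/k)\vec1+q\xi_r$. These are integers, and by Stirling's formula the event has probability $m^{-O(1)}$. Restricting to a minimizer of $Q$, we conclude that
$$\log\mathbb E\,e^{-\mathcal E}=mD\log\Phi^*-m^2Q^*+O(m\log m).$$

The number $\Phi^*$ is an explicit sum with polynomially many terms, and $n^{1/63}\le m$. An approximation of $Z(W,0)$ within the stated factor therefore determines $Q^*$ within $o(1)$. It thus determines the integer $mc_k(G_0)$. □

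## 7. Conclusion

For fixed k, and assuming NP ≠ RP, the weakest lower bound on $\lambda_1$ that guarantees an approximation scheme has order $-1/\log n$. On the tractable side, the positive semidefinite matrix that spectral bounds discard can be accounted for in full. On the hard side, the obstacle is the divisibility effect that already appears for maximum k-cuts of complete graphs.

Several questions remain. The two constants in the threshold do not match, and we have not optimized the polynomial running times. For $j\ge1$, Corollary 3.2 needs small weights and Theorem 5.1 needs $\lambda_{j+1}\ge0$. We have not shown that $\lambda_{j+1}\ge-c/\log n$ alone suffices. Finally, the hard instances contain individual weights of order $1/\log n$, so the logarithm might be avoidable when all weights are much smaller.
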